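# Average Cost Markov Control Processes with Unbounded Cost: When Does a Contracting Weight Exist?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Value iteration and finite horizon policies converge geometrically when the transition law of a Markov control process contracts some weighted total variation norm in one step. We determine when such a weight exists, for processes on Borel spaces with compact action sets and a transition law strongly continuous in the action. A weight of prescribed growth exists if and only if the stationary policies are uniformly geometrically ergodic for that growth and the value $\theta$ of an optimal transport problem is positive. Here $\theta$ is the least mean overlap of two transition probabilities over all couplings of stationary state-action laws. The weight is built from the value function of an auxiliary discounted problem. For models that are continuous in total variation and have compact level sets, a common weight of given growth exists as soon as each randomized stationary policy has one of its own. Applications include an exact load threshold for a controlled queue.

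**Key words.** Markov control process, weighted total variation norm, ergodicity coefficient, optimal transport, finite horizon approximation.

## 1 INTRODUCTION

A useful ergodicity hypothesis for average cost Markov control processes (MCPs) with unbounded cost is that, for some function $v$ with $\inf v>0$ and some $\beta<1$,

$$\|p(\cdot|x,a)-p(\cdot|x',a')\|_v\le \beta\,[v(x)+v(x')] \tag{1}$$

for all admissible pairs $(x,a)$ and $(x',a')$. Here $p$ is the transition law and $\|\mu\|_v=\int v\,d|\mu|$. We call $v$ a *contracting weight*. For Markov chains, (1) is due to Kartashov (1985). Gordienko, Minjárez-Sosa and Montes-de-Oca [9], cited below as GMM, carried it over to MCPs. They deduced that value iteration, and the policies obtained from $n$-stage problems, converge at the rate $\beta^n$. Their paper ends with the difficulty that limits this result: for a given model there is no method of finding $v$.

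In this paper we decide when $v$ exists, and we construct it. We assume compact action sets and the same continuity in the action as GMM. Call the mass common to two transition probabilities their *overlap*, and let $\theta$ be the infimum of the mean overlap over all couplings of two stationary state-action laws. Our main result, Theorem 8, states that a contracting weight of the order of a given function $w$ exists if and only if the stationary policies are uniformly $w$-geometrically ergodic and $\theta>0$. For fixed ergodicity constants, the shortest horizon that (1) can certify then lies between $\theta^{-1/2}$ and $\theta^{-1}\log^2(2/\theta)$, up to constant factors.

Theorem 7 is a form of the criterion in which ergodicity is a conclusion and not a hypothesis. Theorem 10 removes all uniformity over policies when $p$ is continuous in total variation and the level sets of $w$ in the state-action space are compact.

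Sufficient conditions for (1) are well known. Hairer and Mattingly (2011) obtain it from drift and minorization conditions of the type used by Rosenthal (1995). See Cañizo and Mischler (2023) and Del Moral and Gerber (2025) for extensions, and Shen, Stannat and Obermayer (2013) and Anugu and Pang (2026) for uses in control. The converses that we know concern a sufficiently high power of an uncontrolled kernel (Douc et al. (2018), Chapter 18). In control, passing to a power brings in all nonstationary policies, which is delicate even for finite models (Federgruen, Schweitzer and Tijms (1978)).

The closest necessary condition is in Jerison (2016) and Qin and Hobert (2021). They observe that the small set in a Rosenthal-type argument must carry more than half of the stationary mass. That restricts one method of proof, and it is not necessary for (1), as Example 16 shows. The exact condition asks for *two* sets whose masses add up to more than one. We know of no earlier characterization of the existence of a contracting weight, even without control.

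The proof of sufficiency corrects a Lyapunov function by a value function, in the spirit of the perturbed Lyapunov functions of Kushner (1984). Its main new tool is a transport duality theorem that gives one potential for all stationary laws at once, with no dominating measure and no continuity in the state.

Section 2 describes the model and Section 3 lists the assumptions. Section 4 contains the lemmas, and Section 5 the main results. Section 6 gives remarks and examples, among them a controlled queue and the autoregression of GMM.

## 2 CONTROL MODEL

The state space $X$ and the action space $A$ are Borel spaces. The sets $A(x)\subset A$ are nonempty and compact, the set $\mathcal K=\{(x,a):a\in A(x)\}$ is Borel, and $p$ is a stochastic kernel on $X$ given $\mathcal K$. A Markov chain is a model with one action.

We write $k=(x,a)$, $k'=(x',a')$, $p_k=p(\cdot|k)$ and $\mu(u)=\int u\,d\mu$. The norm $\|\mu\|$ is $|\mu|(X)$. Functions on $X$ are also regarded as functions on $\mathcal K$.

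Let $\Pi_s$ be the set of stationary policies, that is, measurable maps $f$ with $f(x)\in A(x)$. The kernel of $f$ is $P_f$, and $E_x^f$ is the corresponding expectation. A randomized stationary policy is a stochastic kernel $\varphi$ with $\varphi(A(x)|x)=1$. Its *state-action chain* has the kernel
$$Q_\varphi(dy,da|k)=p_k(dy)\,\varphi(da|y).$$

For a probability $m$ on $\mathcal K$, let $m_X$ be its marginal on $X$, and let $mp=\int p_k\,m(dk)$. We call $m$ a *stationary law* if $m_X=mp$. By disintegration, the stationary laws are exactly the invariant probabilities of the kernels $Q_\varphi$.

A *contracting weight with factor* $\beta\in(0,1)$ is a finite measurable function $v$ such that $\bar v:=\inf v>0$, $p_k(v)<\infty$ for some $k$, and (1) holds. Fixing that $k$ in (1) shows that

$$B_v:=\frac{\sup_{\mathcal K}\,[p_k(v)-\beta v(x)]}{(1-\beta)\bar v}<\infty . \tag{2}$$

Clearly $B_v\ge1$. Let $N_v$ be the least integer $N$ with $B_v\beta^N\le 1/4$. Both quantities depend also on $\beta$. We call $N_v$ the *horizon certified by* $v$; Remark 11 explains the name.

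The overlap is the symmetric Borel function
$$\omega(k,k')=(p_k\wedge p_{k'})(X)=1-\tfrac12\|p_k-p_{k'}\|.$$
For a probability $m$ on $\mathcal K$, put
$$\theta(m)=\inf\Big\{\int\omega\,d\Gamma:\ \Gamma\text{ is a coupling of }m\text{ with itself}\Big\},$$
and define

$$\theta=\inf\{\theta(m): m\text{ is a stationary law}\}, \tag{3}$$

with $\inf\emptyset=1$. Symmetrizing a coupling of $m$ and $m'$ gives a symmetric self-coupling of $(m+m')/2$ with the same mean overlap. So (3) agrees with the description in Section 1.

## 3 ASSUMPTIONS

Fix a measurable $w:X\to[1,\infty)$, to be thought of as a bound on the cost. Let $L_w^\infty$ be the space of measurable $u$ with $\sup|u|/w<\infty$. We write $v\asymp w$ if $v/w$ is bounded above and away from zero.

**Assumption 1.** For each $x\in X$ and $u\in L^\infty_w$, the function $a\mapsto p_{(x,a)}(u)$ is finite and continuous on $A(x)$.

**Assumption 2.** For each $f\in\Pi_s$ there are $b_f<\infty$ and $\lambda_f\in(0,1)$ such that $P_f^tw\le b_f(\lambda_f^tw+1)$ for all $t\ge 0$.

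**Assumption 3.** There are $b<\infty$ and $\lambda\in(0,1)$ such that each $f\in\Pi_s$ has an invariant probability $\mu_f$ with $\mu_f(w)\le b$ and
$$\|P_f^t(x,\cdot)-\mu_f\|_w\le b\lambda^tw(x),\qquad x\in X,\ t\ge0 .$$

**Assumption 4.** The sets $\{k\in\mathcal K:w(x)\le R\}$ are compact, and $k\mapsto p_k$ is continuous in total variation.

**Remark 1** *Assumption 1 is the semicontinuity hypothesis of GMM applied to $u$ and $-u$. Assumption 2 is a moment bound, with no mixing and no uniformity in $f$. Assumption 3 is the substitute for (1) suggested at the end of GMM, and it implies Assumption 2. Assumption 4 is needed only for Theorem 10.*

We also use nearly stationary laws. For $\delta\ge0$, let $\mathcal M_\delta$ be the convex set of probabilities $m$ on $\mathcal K$ with $\|m_X-mp\|_w\le\delta$, and put $\theta_\delta=\inf_{\mathcal M_\delta}\theta(m)$. Note that $\theta_0=\theta$ does not depend on $w$.

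## 4 PRELIMINARIES

The first lemma collects standard facts.

**Lemma 2** *(a) Let $U\ge0$ be finite and measurable, with $p_k(U)\le\kappa U(x)+K$ on $\mathcal K$, where $0\le\kappa<1$ and $K\ge0$. Then every probability $m$ on $\mathcal K$ satisfies*
$$(1-\kappa)\,m(U)\le K+\|m_X-mp\|_U .$$

*(b) If there is a contracting weight $v\asymp w$, then Assumption 3 holds.*

**Proof.** (a) We have $p_k(U\wedge R)\le(\kappa U(x))\wedge R+K$. Hence
$$m\big(U\wedge R-(\kappa U)\wedge R\big)\le K+\|m_X-mp\|_U .$$
Let $R\to\infty$ and use Fatou's lemma.

(b) A difference $\mu-\mu'$ of probabilities is a multiple of $\nu-\nu'$, where $\nu,\nu'$ are mutually singular probabilities. Integrating (1) against $\nu\otimes\nu'$ gives $\|\mu P_f-\mu'P_f\|_v\le\beta\|\mu-\mu'\|_v$. Banach's theorem yields an invariant $\mu_f$ with $\|P_f^t(x,\cdot)-\mu_f\|_v\le\beta^t[v(x)+\mu_f(v)]$. By (a) and (2), $\mu_f(v)\le B_v\bar v$. ■

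The next lemma gives the obstruction. It uses none of Assumptions 1–4. Simply integrating (1) would bound only the $v$-weighted overlap, which may come from a very small mass located where $v$ is large. We therefore let coupled mass cancel over many steps.

**Lemma 3** *Let $v$ be a contracting weight with factor $\beta$. Let $m$ be a probability on $\mathcal K$, and $N$ an integer with $\beta^Nm(v)\le\bar v/4$. Then*

$$3\theta(m)+\|m_X-mp\|\ge\frac{1-\beta}{24N}. \tag{4}$$

*In particular, $\theta\ge1/(96N_v^2)$.*

**Proof.** Let $\Gamma$ be a symmetric self-coupling of $m$. Put $s=\int\omega\,d\Gamma$ and $e=\|m_X-mp\|$. Let $R\ge2\bar v$ be a median of $v(x)+v(x')$ under $\Gamma$.

The set $\{v(x)+v(x')\le R\}$ has measure at least $1/2$, so it contains a pair $(k_0,k_0')$ with $\omega(k_0,k_0')\le2s$. Put $q=p_{k_0}\wedge p_{k_0'}$. Since $(p_k-q)^+\le|p_k-p_{k_0}|+|p_{k_0}-p_{k_0'}|$, inequality (1) gives, for all $k$,

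$$(p_k-q)^+(v)\le\beta v(x)+2R,\qquad (p_k-q)^+(X)\ge1-2s. \tag{5}$$

We define measures $\sigma_t=h_tm_X$ with $0\le h_t\le1$, starting from $h_0=1$. Given $h_t$, put $\psi_t(k,k')=h_t(x)\wedge h_t(x')$ and
$$\tilde\sigma_t=\int\big[\psi_t\,(p_k-p_{k'})^++(h_t(x)-\psi_t)\,(p_k-q)^+\big]\,d\Gamma,\qquad \sigma_{t+1}=\tilde\sigma_t\wedge m_X .$$
The second term in the integral moves the mass that has lost its partner.

Let $d_t=1-\sigma_t(X)$. Since $(p_k-p_{k'})^+(X)=1-\omega(k,k')$, (5) gives $\tilde\sigma_t(X)\ge\sigma_t(X)-3s$. Since $\tilde\sigma_t\le mp$, taking the minimum with $m_X$ removes a mass of at most $e$. Thus
$$d_t\le d:=N(3s+e),\qquad t\le N .$$

By the symmetry of $\Gamma$ and $\psi_t$, and by (1),
$$\int\psi_t\,(p_k-p_{k'})^+(v)\,d\Gamma=\frac12\int\psi_t\,\|p_k-p_{k'}\|_v\,d\Gamma\le\beta\int\psi_t\,v(x)\,d\Gamma .$$
Also $h_t(x)-\psi_t\le1-h_t(x')$, and the right side has integral $d_t$. With (5) this gives $\sigma_{t+1}(v)\le\beta\sigma_t(v)+2Rd_t$. Therefore
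$$\sigma_N(v)\le\frac R8+\frac{2Rd}{1-\beta}.$$
On the other hand $\int(1-\psi_N)\,d\Gamma\le2d$, so
$$\sigma_N(v)\ge\frac12\int\psi_N\,[v(x)+v(x')]\,d\Gamma\ge\frac R2\Big(\frac12-2d\Big).$$
The two bounds imply $d\ge(1-\beta)/24$. Taking the infimum over $\Gamma$ proves (4).

If $m$ is stationary, then $m(v)\le B_v\bar v$ by Lemma 2(a), and we may take $N=N_v$. Since $N_v(1-\beta)\ge1-\beta^{N_v}\ge3/4$, the last assertion follows. ■

We shall use discounted problems whose costs are only measurable. Since $\mathcal K$ is Borel with compact sections, there are $f^{(1)},f^{(2)},\ldots\in\Pi_s$ such that $A_0(x)=\{f^{(j)}(x):j\ge1\}$ is dense in $A(x)$ for every $x$ (Kechris (1995), Theorems 28.8 and 12.13). Let $r$ be bounded and measurable on $\mathcal K$, and let $\gamma\ge 0$ be measurable on $X$ with $\sup\gamma<1$. By Banach's theorem, the equation

$$u(x)=\inf_{a\in A_0(x)}\{r(x,a)+\gamma(x)\,p_{(x,a)}(u)\} \tag{6}$$

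has a unique bounded measurable solution. Given $\varepsilon>0$, choose at each $x$ the first $f^{(j)}(x)$ that is within $\varepsilon(1-\sup\gamma)$ of the infimum. This defines $f\in\Pi_s$ whose discounted cost $u_f$ satisfies

$$u\le u_f\le u+\varepsilon. \tag{7}$$

Next we obtain a Lyapunov function common to all actions. For countable models under uniform hypotheses, compare Dekker, Hordijk and Spieksma (1994). That stability of every policy can force uniform stability is known for positive recurrence; see Borkar (2000).

**Lemma 4** *Under Assumptions 1 and 2 there are a measurable $W$ and constants $K,L\ge1$ such that*

$$w\le W\le Lw,\qquad p_k(W)\le W(x)-w(x)+K\quad(k\in\mathcal K). \tag{8}$$

*Under Assumption 3, $K$ and $L$ can be chosen to depend only on $b$ and $\lambda$.*

**Proof.** First, $H:=\sup_k p_k(w)/w(x)$ is finite. By Assumption 1 the supremum over $a$ is finite for each $x$. If $H$ were infinite, the ratio would be unbounded along a sequence of pairs with distinct states. Those pairs lie on the graph of one stationary policy, which would violate Assumption 2 at $t=1$.

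Let $\tau_R=\inf\{t\ge0:w(x_t)\le R\}$ and
$$S_R^f(x)=E_x^f\sum_{t<\tau_R}w(x_t).$$
Fix $f$, choose $n\ge1$ with $b_f\lambda_f^n\le1/2$, and put $W_f=\sum_{t<n}P_f^tw$. Then $W_f\le2nb_fw$ and $P_fW_f\le W_f-w/2+b_f$. Hence $P_fW_f\le W_f-w/4$ on $\{w>4b_f\}$, and summing up to $\tau_R$ gives

$$S_R^f\le8nb_f\,w\qquad\text{for all }R\ge4b_f. \tag{9}$$

We claim that there are $R,L_0\ge1$ with $S^f_R\le L_0w$ for all $f$. Under Assumption 3 this is (9), with constants depending only on $b,\lambda$, and also $H\le2b$.

Suppose that the claim fails in general, and put $R_1=1$. Given $R_j$, choose $\pi_j\in\Pi_s$ and $z_j\in X$ with $S_{R_j}^{\pi_j}(z_j)>jw(z_j)$. By monotone convergence there is $R_{j+1}\ge R_j+1$ such that this inequality persists when the sum is stopped at the first exit from the layer $\{R_j<w\le R_{j+1}\}$. The stopped sum depends only on the values of $\pi_j$ on that layer. Let $f$ equal $\pi_j$ on the $j$-th layer, for every $j$. Then $S^f_{R_j}(z_j)>jw(z_j)$ for all $j$, contrary to (9). This proves the claim.

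Let $-S_n$ solve (6) with $r=-(w\wedge n)1_{\{w>R\}}$ and $\gamma=(1-1/n)1_{\{w>R\}}$. By (7) and the claim, $0\le S_n\le L_0w$. The $S_n$ increase to a function $S$ that vanishes on $\{w\le R\}$. If $w(x)>R$, then
$$w(x)+p_k(S)\le S(x)$$
for $a\in A_0(x)$, and hence for all $a\in A(x)$ by Assumption 1. If $w(x)\le R$, then $p_k(S)\le L_0HR$. Thus (8) holds with $W=S+R$, $L=L_0+R$ and $K=R(1+L_0H)$. ■

We now come to the duality theorem. For one fixed pair of marginals, duality for Borel costs is due to Kellerer (1984). We need one Borel potential for a whole family of marginals, which need not be dominated or tight.

We use two classical theorems. The first is Kantorovich duality: for a bounded continuous cost $\Omega$ on a product of Polish spaces, the least transport cost is the supremum of $\mu(G_1)+\mu'(G_2)$ over bounded continuous $G_1,G_2$ with $G_1(y)+G_2(y')\le\Omega(y,y')$ (Villani (2009), Theorem 5.10). The second is the minimax theorem of Fan (1953): $\max\inf=\inf\max$ for a biaffine function on a product of convex sets, if the maximizing variable ranges over a compact set on which the function is continuous.

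**Lemma 5** *Let $\mathcal M$ be any nonempty convex set of probabilities on $\mathcal K$, and let $s=\inf_{\mathcal M}\theta(m)$. There is a Borel function $g:\mathcal K\to[-\frac12,\frac12]$ such that*

$$g(k)+g(k')\le\omega(k,k')\quad\text{for all }k,k', \tag{10}$$

*and $m(g)\ge s/2$ for all $m\in\mathcal M$.*

**Proof.** For a probability $\nu$ on $X$, let $Y_\nu$ be the set of subprobabilities that are absolutely continuous with respect to $\nu$. With the norm $\|\cdot\|$ it is a closed subset of $L^1(\nu)$, hence a Polish space. Let $p_k^\nu\in Y_\nu$ be the absolutely continuous part of $p_k$. Its density can be chosen jointly measurable, as a limit of ratios along refining finite partitions of $X$. So $k\mapsto p^\nu_k$ is Borel.

The function $\Omega(y,y')=(y\wedge y')(X)$ on $Y_\nu\times Y_\nu$ is 1-Lipschitz in each variable. Put
$$\omega_\nu(k,k')=\Omega(p_k^\nu,p_{k'}^\nu)\le\omega(k,k').$$
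By disintegration, any coupling of the images of $m$ and $m'$ under $k\mapsto p_k^\nu$ lifts to a coupling of $m$ and $m'$.

*Step 1. There is $\nu$ such that $\int\omega_\nu\,d\Gamma\ge s$ for every self-coupling $\Gamma$ of every $m\in\mathcal M$.*

Let $d_\nu(m,m')$ be the infimum of $\int\|p^\nu_k-p^\nu_{k'}\|\,d\Lambda$ over couplings $\Lambda$ of $m$ and $m'$. This is the Kantorovich distance between the image laws on the bounded Polish space $Y_\nu$. Hence $\mathcal M$ is separable for the pseudometric $d_\nu$.

Start with any $\nu_1$. Given $\nu_n$, choose a countable $d_{\nu_n}$-dense set $\mathcal N_n\subset\mathcal M$. Then choose a probability $\nu_{n+1}$ that dominates $\nu_n$ and all the measures $m'p$, $m'\in\mathcal N_n$. Put $\nu=\sum_n2^{-n}\nu_n$.

Up to $\nu$-null sets, the sets $X_n=\{d\nu_n/d\nu>0\}$ increase to $X$, and $p_k^{\nu_n}$ is the restriction of $p_k^\nu$ to $X_n$. Therefore

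$$\omega_{\nu_n}(k,k')\le\omega_\nu(k,k')\le\omega_{\nu_n}(k,k')+\Delta_n(k),\qquad \Delta_n(k):=p_k^\nu(X\setminus X_n)\downarrow0. \tag{11}$$

Let $\Gamma$ be a self-coupling of $m\in\mathcal M$, and let $\varepsilon>0$. Choose $n$ with $m(\Delta_n)\le\varepsilon$, and $m'\in\mathcal N_n$ with $d_{\nu_n}(m,m')<\varepsilon$. Gluing couplings along the second coordinate of $\Gamma$ gives a coupling $\Gamma'$ of $m$ and $m'$ with
$$\int\omega_{\nu_n}\,d\Gamma'\le\int\omega_{\nu_n}\,d\Gamma+\varepsilon .$$
Partition $\mathcal K$ into countably many Borel sets $Z_i$ whose images under $k\mapsto p_k^{\nu_n}$ have diameter at most $\varepsilon$. Omitting terms with zero coefficient, put
$$\Gamma''=\sum_{i,j}\Gamma'(Z_i\times Z_j)\;m(\cdot|Z_i)\otimes m'(\cdot|Z_j).$$
This is again a coupling of $m$ and $m'$. It is absolutely continuous with respect to $m\otimes m'$, and $\int\omega_{\nu_n}d\Gamma''\le\int\omega_{\nu_n}d\Gamma'+2\varepsilon$.

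For fixed $k$, the singular part $p_k-p_k^\nu$ is carried by a $\nu$-null set $O$. Since $m'p\ll\nu$, we have $p_{k'}(O)=0$ for $m'$-almost every $k'$. For such $k'$ the singular parts of $p_k$ and $p_{k'}$ have no common mass, so $\omega(k,k')=\omega_\nu(k,k')$. By Fubini's theorem this equality holds $m\otimes m'$-almost everywhere, and hence $\Gamma''$-almost everywhere. Since $(m+m')/2\in\mathcal M$, (11) gives
$$s\le\int\omega\,d\Gamma''=\int\omega_\nu\,d\Gamma''\le\int\omega_\nu\,d\Gamma+4\varepsilon .$$
Let $\varepsilon\to0$.

*Step 2. Construction of $g$.*

Let $\mathcal G$ be the set of 1-Lipschitz functions $G:Y_\nu\to[-\frac12,\frac12]$ with $G(y)+G(y')\le\Omega(y,y')$. It is convex. For pointwise convergence it is compact and metrizable, because $Y_\nu$ is separable. By dominated convergence, $I(G,m)=\int G(p_k^\nu)\,m(dk)$ is continuous in $G$.

Take any pair $G_1,G_2$ admissible in Kantorovich duality for $\Omega$, shifted so that $\sup G_1=0$. Replace $G_2$ by $\inf_y[\Omega(y,\cdot)-G_1(y)]$, and then replace $G_1$ by $\inf_{y'}[\Omega(\cdot,y')-G_2(y')]$. Neither function decreases, and the pair remains admissible. Both functions are now 1-Lipschitz, with $0\le G_2\le1$ and $G_1\ge-1$. Since $\Omega$ is symmetric and at most 1, the function $(G_1+G_2)/2$ belongs to $\mathcal G$.

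Duality and Step 1 thus give $\max_{\mathcal G}I(G,m)\ge s/2$ for each $m\in\mathcal M$. By the minimax theorem, a single $G\in\mathcal G$ satisfies $I(G,m)\ge s/2$ for all $m\in\mathcal M$. Put $g(k)=G(p_k^\nu)$. ■

The last lemma turns the potential $g$ into a weight.

**Lemma 6** *Suppose that Assumptions 1 and 2 hold, and let $W,K$ be as in (8). Let $0<s\le1$ and $\eta=s/(4K)$. Let $g:\mathcal K\to[-\frac12,\frac12]$ be measurable and satisfy (10). Let $u$ solve (6) with $r=g$ and a constant $\gamma\in(0,1)$, and suppose that*

$$(1-\gamma)u\ge s/2-\eta w/2. \tag{12}$$

*Choose a constant $M$ such that*

$$v:=M+\eta W-\gamma u\ \ge\ 1/2. \tag{13}$$

*Then $v\asymp w$, and $v$ is a contracting weight with any factor $\beta\in(0,1)$ for which*

$$(1-\beta)v\le s/4+\eta w/2. \tag{14}$$

*Such factors exist, and for them $B_v\le1/(1-\beta)$.*

**Proof.** Since $u$ is bounded and $v\ge1/2$, we have $v\asymp w$. So (14) holds for $\beta$ close to 1.

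Let $a\in A_0(x)$. By (6), $-\gamma p_k(u)\le g(k)-u(x)$. Using (8), (12) and (14) in turn,

$$\begin{aligned}p_k(v)&\le v(x)+g(k)-(1-\gamma)u(x)-\eta w(x)+s/4\\&\le v(x)+g(k)-s/4-\eta w(x)/2\\&\le\beta v(x)+g(k).\end{aligned} \tag{15}$$

If also $a'\in A_0(x')$, then $v\ge1/2$, (15) and (10) give
$$\begin{aligned}\|p_k-p_{k'}\|_v&=p_k(v)+p_{k'}(v)-2(p_k\wedge p_{k'})(v)\\&\le\beta[v(x)+v(x')]+g(k)+g(k')-\omega(k,k')\\&\le\beta[v(x)+v(x')].\end{aligned}$$
The left side equals $\sup_{|h|\le v}[p_k(h)-p_{k'}(h)]$, so it is lower semicontinuous in $(a,a')$ by Assumption 1. Hence (1) holds for all actions. In the same way (15) gives $p_k(v)\le\beta v(x)+1/2$ on all of $\mathcal K$, and so $B_v\le1/(1-\beta)$. ■

## 5 MAIN RESULTS

We begin with the form of the criterion that presupposes no ergodicity.

**Theorem 7** *Suppose that Assumption 1 holds. A contracting weight $v\asymp w$ exists if and only if Assumption 2 holds and $\theta_\delta>0$ for some $\delta>0$. In that case $v$ can be taken of the form (13), a multiple of a Lyapunov function plus a bounded function.*

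**Proof.** Let $v\asymp w$ be a contracting weight. Assumption 2 follows from Lemma 2(b). By Lemma 2(a), $m(v)$ is bounded over $m\in\mathcal M_1$, so (4) holds on $\mathcal M_1$ with a single $N$. Since $\|m_X-mp\|\le\delta$ on $\mathcal M_\delta$, we get $\theta_\delta>0$ for small $\delta$.

Conversely, suppose that Assumption 2 holds and $s=\theta_\delta>0$. For $f\in\Pi_s$, $x\in X$ and $\gamma\in(0,1)$, let $m$ be the discounted occupation measure
$$m(D)=(1-\gamma)\sum_{t\ge0}\gamma^tE_x^f1_D(x_t,a_t).$$
It satisfies $m_X-mp=(1-\gamma)(\delta_x-mp)$, where $\delta_x$ is the unit mass at $x$. By (8), $p_k(W)\le(1-1/L)W(x)+K$, so $E_x^fw(x_t)\le L(1+K)w(x)$ for all $t$. Hence

$$\|m_X-mp\|_w\le(1-\gamma)C_1w(x),\qquad C_1=1+L(1+K). \tag{16}$$

In particular $\mathcal M_\delta$ is nonempty. Let $g$ be given by Lemma 5 for $\mathcal M_\delta$. If the right side of (16) is at most $\delta$, then $m(g)\ge s/2$. Otherwise we use $m(g)\ge-1/2\ge s/2-1$. In both cases the discounted cost of $f$ for the one-stage cost $g$ satisfies
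$$(1-\gamma)u_f(x)=m(g)\ge s/2-(1-\gamma)C_1w(x)/\delta .$$
By (7) the same bound holds for $u$. So (12) holds for $\gamma$ close to 1, and Lemma 6 applies. ■

The main theorem involves stationary laws only.

**Theorem 8** *Suppose that Assumption 1 holds. The following are equivalent.*

*(i) There is a contracting weight $v\asymp w$.*

*(ii) Assumption 3 holds and $\theta>0$.*

*(iii) Assumption 3 holds, and there is $\varepsilon>0$ such that every stationary law $m$ admits Borel sets $D,D'\subset\mathcal K$ with*

$$m(D)+m(D')\ge1+\varepsilon,\qquad \omega\ge\varepsilon\ \text{ on }D\times D'. \tag{17}$$

*When these conditions hold, some contracting weight $v\asymp w$ satisfies*

$$1-\beta\ge\frac{\theta}{C\log(2/\theta)},\qquad N_v\le\frac{C\log^2(2/\theta)}{\theta}, \tag{18}$$

*where $C$ depends only on $b$ and $\lambda$. Every contracting weight, of whatever growth, satisfies $N_v\ge(96\,\theta)^{-1/2}$.*

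**Proof.** Lemmas 2(b) and 3 give (i) $\Rightarrow$ (ii) and the last assertion. Under (17), any self-coupling of $m$ gives mass at least $\varepsilon$ to $D\times D'$. So $\theta\ge\varepsilon^2$, and (iii) $\Rightarrow$ (ii).

Assume (ii). Let $g$ be given by Lemma 5 for $\mathcal M_0$, with $s=\theta$.

*Proof of (iii).* Put $D_t=\{g\ge\theta/4+t\}$. By (10), $\omega\ge\theta/2$ on $D_t\times D_{-t}$. For a stationary law $m$,
$$\int_0^1[m(D_t)+m(D_{-t})-1]\,dt=m(g)-\theta/4\ge\theta/4 .$$
So (17) holds for some $t$, with $D=D_t$, $D'=D_{-t}$ and $\varepsilon=\theta/4$.

*Proof of (i) and (18).* Take $W,K,L$ from Lemma 4, and put
$$\eta=\frac{\theta}{4K},\qquad \tau=\frac1{1-\lambda},\qquad M_0=\tau\Big(3+\log\frac{b\tau}{\eta}\Big),\qquad 1-\gamma=\frac{\eta}{2(\eta+M_0)} .$$
Let $u$ solve (6) with $r=g$, and let $f$ satisfy (7) with $\varepsilon=1$. The image of $\mu_f$ under $x\mapsto(x,f(x))$ is a stationary law. Hence
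$$\rho:=\int g(x,f(x))\,\mu_f(dx)\ge\theta/2 .$$
By Assumption 3, $|E_x^fg(x_t,a_t)-\rho|\le\min\{1,b\lambda^tw(x)\}$. Therefore

$$\Big|u-\frac{\rho}{1-\gamma}\Big|\le1+\sum_{t\ge0}\min\{1,b\lambda^tw\}\le\tau\,(3+\log(bw))\le M_0+\eta w. \tag{19}$$

The last step uses $\log(\eta w/\tau)\le\eta w/\tau$. By the choice of $\gamma$, (19) implies (12).

Take $M=\frac12+M_0+\gamma\rho/(1-\gamma)$ in (13). By (8) and (19),
$$\tfrac12\le v\le\tfrac12+2M_0+\eta(L+1)w .$$
So (14) holds with
$$1-\beta=\min\Big\{\frac{\theta}{2+8M_0},\ \frac1{2L+2}\Big\},$$
and Lemma 6 gives (i). Since $K$ and $L$ depend only on $b$ and $\lambda$, this also proves the first bound in (18). Finally $B_v\le1/(1-\beta)$, so $N_v\le1+(1-\beta)^{-1}\log(4/(1-\beta))$. This proves the second bound. ■

Without control we obtain a necessary and sufficient version of the contraction form of Harris' theorem.

**Corollary 9** *Let $P$ be an irreducible aperiodic Markov kernel on a Borel space, with invariant probability $\mu$. Then $P$ has a contracting weight on some absorbing set of full measure if and only if it is $\mu$-almost everywhere geometrically ergodic and there are Borel sets $D,D'$ with*
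$$\mu(D)+\mu(D')>1,\qquad \sup_{x\in D,\,x'\in D'}\|P(x,\cdot)-P(x',\cdot)\|<2 .$$

**Proof.** By Proposition 2.1 of Roberts and Rosenthal (1997), geometric ergodicity gives a function $w\ge1$ with $\mu(w)<\infty$ and $\|P^t(x,\cdot)-\mu\|_w\le b\lambda^tw(x)$. The set $\{w<\infty\}$ is absorbing and has full measure. On it Assumptions 1 and 3 hold, and $\mu$ is the only stationary law. So Theorem 8 gives a contracting weight. For the converse, apply Theorem 8 with $w=v/\bar v$. ■

Under compactness, the criterion depends only on which transition probabilities are mutually singular. Moreover, the controlled problem reduces to uncontrolled ones.

**Theorem 10** *Suppose that Assumptions 1 and 4 hold. The following are equivalent.*

*(i) There is a contracting weight $v\asymp w$.*

*(ii) Assumption 2 holds, and no coupling of two stationary laws is carried by $\{(k,k'):p_k\perp p_{k'}\}$.*

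*(iii) For each randomized stationary policy $\varphi$, the chain $Q_\varphi$ has a contracting weight $v_\varphi\asymp w$ on some Borel set $\mathcal K_\varphi\subset\mathcal K$ whose section at each $x$ has full $\varphi(\cdot|x)$-measure.*

*In (iii), the weight, its factor and all constants may depend on $\varphi$.*

**Proof.** We have $\|Q_\varphi(\cdot|k)-Q_\varphi(\cdot|k')\|_v=\|p_k-p_{k'}\|_v$ for every weight $v$ on $X$. This gives (i) $\Rightarrow$ (iii). It also shows that the overlap of $Q_\varphi$ is $\omega$.

Assume (iii). For $\varphi=f\in\Pi_s$, iterating the drift inequality contained in (2) gives Assumption 2. Each stationary law $m$ is invariant for some $Q_\varphi$ and is carried by $\mathcal K_\varphi$. Lemma 3, applied to that chain, gives $\theta(m)>0$. By symmetrization, (ii) follows.

Assume (ii), and suppose that (i) fails. By Theorem 7 there are $m_n\in\mathcal M_{1/n}$ with self-couplings $\Gamma_n$ such that $\int\omega\,d\Gamma_n\to0$. By Lemmas 4 and 2(a), $\sup_nm_n(w)<\infty$. So the $\Gamma_n$ are tight by Assumption 4, and a subsequence converges weakly to a self-coupling $\Gamma$ of some $m$.

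For bounded continuous $h$ on $X$, the function $k\mapsto h(x)-p_k(h)$ is bounded and continuous, and its integral under $m_n$ tends to zero. Hence $m$ is stationary. Since $\omega$ is bounded and continuous, $\int\omega\,d\Gamma=0$. This contradicts (ii). ■

## 6 Remarks and examples

**Remark 11** *We recall what a contracting weight $v\asymp w$ gives for optimization under Assumption 1. The conclusion is that of GMM, and the short argument is the usual weighted span argument.*

Let the cost $c$ be measurable and lower semicontinuous in $a$, with $0\le c\le v$. Put $Tu(x)=\min_a\{c(k)+p_k(u)\}$ and
$$|u|_v=\sup_{x,x'}\frac{u(x)-u(x')}{v(x)+v(x')} .$$
This is the quotient norm of $L_v^\infty$ modulo constants (Hairer and Mattingly (2011), Lemma 2.1). Take $a$ minimizing for $u'$ at $x$, and $a'$ minimizing for $u$ at $x'$. Then
$$(Tu-Tu')(x)-(Tu-Tu')(x')\le(p_k-p_{k'})(u-u')\le\beta\,|u-u'|_v\,[v(x)+v(x')].$$
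So $T$ is a contraction modulo constants. Its fixed point solves the average cost optimality equation, with optimal cost $\rho_*$ and an optimal policy $f_*\in\Pi_s$.

Let $V_n=T^n0$, and let $f_n$ attain the minimum in $TV_{n-1}$. The average cost of $f_n$ is $J(f_n)=\mu_{f_n}(V_n-V_{n-1})$, whereas $\rho_*\ge\mu_{f_*}(V_n-V_{n-1})$. Since $|V_n-V_{n-1}|_v\le\beta^{n-1}$,
$$0\le J(f_n)-\rho_*\le2\bar vB_v\beta^{n-1}.$$
The right side is at most $\bar v/2$ exactly when $n>N_v$.

**Remark 12** *Theorem 8 does not identify the best factor $\beta$, and its two bounds on the horizon have different powers of $\theta$. Also, $\theta=0$ excludes the one-step inequality (1), but not the convergence of value iteration.*

**Remark 13** *One coupling is enough to limit all weights.* Suppose that some stationary policy produces the chain $x_{t+1}=\alpha x_t+\xi_t$ in $\mathbb R^d$, with $0<\alpha<1$ and standard normal noise. The overlap at $x$ and $-x$ is at most $e^{-\alpha^2|x|^2/2}$. Integrating against the invariant law $N(0,(1-\alpha^2)^{-1}I)$ gives $\theta\le(1-\alpha^2)^{d/2}$. By Lemma 3, every contracting weight has
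$$N_v\ge\tfrac1{10}(1-\alpha^2)^{-d/4}.$$
Qin and Hobert (2021) found a deterioration with dimension for bounds based on drift and minorization. Here no choice of weight avoids it.

**Example 14** *A queue with controlled service.*

Let $X=\{0,1,\ldots\}$ and $A(x)=[a_-,a_+]$, where $0<q<a_-\le a_+<1-q$. The state moves to $x+1$ with probability $q$, moves to $(x-1)^+$ with probability $a$, and otherwise stays at $x$. Put $\varrho=q/a_-<1$. We show that *a contracting weight exists if and only if $\varrho<2^{-1/3}\approx0.794$.*

Take $w(x)=z^x$ with $1<z<1/\varrho$. For $x\ge1$,
$$p_k(w)/w(x)\le1-(z-1)(a_-/z-q)<1 .$$
So Assumptions 1, 2 and 4 hold. Moreover $p_k\perp p_{k'}$ if and only if $|x-x'|\ge3$.

For a stationary law, the balance of flow between $x$ and $x+1$ gives $m_X(x+1)\le\varrho\,m_X(x)$. Hence $m_X\{x\ge3\}\le\varrho^3$. If $\varrho^3<1/2$, every coupling of stationary laws charges $\{x\le2,\ x'\le2\}$. Theorem 10 then gives a contracting weight of order $z^x$, which covers all polynomial holding costs.

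Now let $\varrho^3\ge1/2$, and use the constant action $a_-$. The stationary state is geometric, and can be written $3j+i$ with $i\in\{0,1,2\}$ and $j$ independent. The atoms of $j$ have mass at most $1-\varrho^3\le1/2$. Let $U$ be uniform on $[0,1)$. Apply the quantile function of $j$ to $U$ and to $U+\frac12$ modulo 1, obtaining $j$ and $j'$. Then $j\ne j'$ almost surely, so $3j+i$ and $3j'+i$ differ by at least 3. Thus $\theta=0$, and by Lemma 3 there is no contracting weight of any growth.

**Example 15** *The controlled autoregression of GMM.*

Let $x_{t+1}=a_tx_t+\xi_t$ on $X=[0,\infty)$, with independent $\xi_t$ uniform on $[0,1]$. The action set $A\subset[0,1)$ is compact, and $\alpha=\max A>0$. GMM give a weight for $\alpha<1/2$. We show that *a weight of order $1+x$ exists whenever $\alpha<2/3$, while for each $\alpha>3/4$ there are action sets for which no weight exists.*

Assumptions 1, 2 and 4 hold with $w=1+x$. Writing $y=ax$, we have $\omega=(1-|y-y'|)^+$. Under any policy $y_{t+1}\le\alpha(y_t+\xi_t)$. So under any stationary law, $y$ is stochastically dominated by $\zeta=\sum_{j\ge1}\alpha^j\xi_j$. The law of $\zeta$ is symmetric about $\bar\zeta=\alpha/(2-2\alpha)$, and its support is $[0,2\bar\zeta]$.

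If $\alpha<2/3$, then $\bar\zeta<1$ and $P(\zeta<1)>1/2$. Every coupling of stationary laws then charges $\{y<1,\ y'<1\}$, where $\omega>0$. So Theorem 10 applies.

If $\alpha>3/4$, then $\bar\zeta>3/2$. Suppose that $A$ contains an action $a_*$ with $a_*/(1-a_*)\le\bar\zeta-3/2$. Let $m$ and $m_*$ be the stationary laws of the constant actions $\alpha$ and $a_*$. Under $m$, $y$ has the law of $\zeta$. Under $m_*$, $y\le\bar\zeta-3/2$.

Put $Z=\{|y-\bar\zeta|<1/2\}$. Pair the part of $m$ outside $Z$ with itself by $y\mapsto2\bar\zeta-y$. Pair the part inside $Z$ with $m(Z)\,m_*$, in both orders. All pairs have $|y-y'|\ge1$. After normalization, this is a self-coupling of the stationary law $(m+m(Z)m_*)/(1+m(Z))$. Hence $\theta=0$.

**Example 16** *A weight that one-step drift and minorization cannot produce.*

Consider the residual lifetime chain on $\{0,1,\ldots\}$. It moves from $x\ge1$ to $x-1$, and from $0$ to $j$ with probability $q_j>0$. Suppose that $\sum_jq_jz^j<\infty$ for some $z>1$, and put $\ell=\sum_j(j+1)q_j$.

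Assumptions 1, 2 and 4 hold with $w=z^x$. The invariant law has $\mu(0)=1/\ell>0$, and $p_0$ overlaps every $p_x$. So Theorem 10 gives a contracting weight. In (17) one can take $D=\{0\}$ and $D'$ a large finite set.

The theorem of Hairer and Mattingly (2011) requires $V\ge0$ with $PV\le\kappa V+K$, and a one-step minorization on $\{V\le R\}$ for some $R>2K/(1-\kappa)$. By Markov's inequality, that set has stationary mass greater than $1/2$. Here two distinct positive states never overlap, so a set with a one-step minorization has at most two points. Its mass is at most $2/\ell$. If $\ell\ge4$, no function $V$ meets those hypotheses.
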